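# Sharp Sample Complexity of Normalized Gradient Flow under Structured Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi-Hosseini, Wu, Suzuki and Erdogdu proved that a batch-normalized gradient flow recovers a Gaussian single index model with information exponent $s$ from $\tilde O(d\varkappa^2(m_0^{2-2s}\vee\varepsilon^{-2}))$ samples. Here $\varkappa$ is the condition number of the covariance, $m_0$ the initial alignment and $\varepsilon$ the accuracy. We improve this theorem for the same flow and every covariance. For smooth activations, $d\varkappa^2$ is replaced by an effective dimension that can be far below $d$, and the dependence on $m_0$ and $\varepsilon$ improves too. We then locate the exact worst-case threshold under a spiked covariance. Outside a small corner of the parameter space, $m_0^{1-2s+o(1)}$ samples suffice, and for even $s\ge4$ this exponent cannot be improved. The threshold of the preconditioned flow is $d\,m_0^{3-2s+o(1)}$. Thus preconditioning, which improved the earlier upper bounds, is harmful whenever the spike is informative.

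## 1 Introduction

In a single index model the label is $y=g(\langle u,x\rangle)+\epsilon$, and a neuron learns a feature by aligning with $u$. For isotropic Gaussian inputs, the classical guarantees for gradient methods are governed by the information exponent $s$ of $g$ [BGJ21, BBSS22]. When $x\sim\mathcal N(0,\Sigma)$ has large variance near $u$, learning should be easier.

Mousavi-Hosseini, Wu, Suzuki and Erdogdu [MWSE23, Theorem 5] quantified this for a gradient flow that normalizes preactivations by their empirical variance. Starting from alignment $m_0>0$, their flow reaches alignment $1-\varepsilon$ once

$$n\gtrsim d\,\varkappa^2\,\big(m_0^{2-2s}\vee\varepsilon^{-2}\big).\tag{1}$$

For ReLU they need $n^2$ further unlabeled inputs. Preconditioning by the inverse empirical covariance removes $\varkappa^2$ [MWSE23, Theorem 7].

A strong spike increases both $m_0$ and $\varkappa$, so (1) does not tell us how much structure helps. Nor does it tell us whether preconditioning is useful. This paper addresses both questions.

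### 1.1 Contributions: from upper bounds to thresholds

1. **General covariance.** For smooth activations, Theorem 1 replaces $d\varkappa^2$ in (1) by an effective dimension $d_\varepsilon\le d\varkappa$, and allows $n\ll d$. It gains a further factor of up to $m_0$ and gives the rate $d/\varepsilon$. For ReLU it replaces $\varkappa^2$ by at most $\varkappa$, gives the rate $d/\varepsilon$, and needs no unlabeled data.

2. **A sharp threshold.** Theorem 2 shows that $m_0^{1-2s+o(1)}$ samples suffice from a random start, under conditions that cover most of the spiked model. For even $s$ and slightly fewer samples, there is an admissible link on which the flow is trapped near zero alignment. If one explicit Gaussian integral is positive, the threshold disappears. For well-aligned targets, $d_\varepsilon^{1+o(1)}$ samples then suffice for every $s$.

3. **Preconditioning hurts.** Corollary 3 gives the following exponents $\log_d n$ for a spike of size $d^{r_2}$, where $m_0^2\approx d^{-r_0}$.

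| Flow | [MWSE23] | This paper |
|---|---|---|
| Normalized | $1+2r_2+(s-1)r_0$ | $(s-\frac12)r_0$, outside a small corner |
| Preconditioned | $1+(s-1)r_0$ | $1+(s-\frac32)r_0$ |

Both new exponents are sharp for even $s\ge4$. Their order is the reverse of the old one.

Section 2 gives the setting, Sections 3 and 4 the results, and Section 5 the main ideas. Complete proofs are in the appendices.

**Notation.** We write $\langle a,b\rangle_\Sigma=a^\top\Sigma b$, with norm $\|\cdot\|_\Sigma$. Empirical and population averages are $P_n$ and $P$, and $n\ge3$. Constants $c,C>0$ depend only on the link, the activation, the noise law and quantities declared fixed. The relation $A\prec B$, or $A=O_\prec(B)$, means $|A|\le C(\log n)^CB$. The hypothesis $n\gtrsim N$ means $n\ge C(\log n)^CN$ for a large enough $C$.

### 1.2 Further related work

**Anisotropic inputs.** Braun, Ha Quang and Imaizumi [BHI25] analyze one-pass SGD when the variance along $u$ is comparable to $\|\Sigma\|$. For $s\ge3$ they obtain weak recovery from about $(\operatorname{tr}\Sigma/\|\Sigma\|)^{s-1}$ samples. Theorem 1 has no such restriction on $u$. In their regime, the full-batch flow needs polynomially fewer samples than this for some links, and provably more for others.

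The effective dimension $d_{\rm eff}$ below is from [MWE25]. There, mean-field Langevin dynamics uses $\tilde O(d_{\rm eff})$ samples, with a running-time bound exponential in $d_{\rm eff}$. Spiked models are also studied in [BES+23] and [Wan26]. The latter obtains the minimax rate $d/\varepsilon$ with a PCA-initialized moment method, for fixed spike size and alignment. Benefits and costs of whitening in other settings appear in [ZMN+25] and [WDS+21].

**Reusing data.** Repeated use of a sample implicitly transforms its label [DTA+24, LOSW24, ADK+24]. The drift behind our threshold is a continuous-time form of this effect. Kovačević et al. [KJW+26] prove a logarithmic advantage of full-batch training for a truncated quadratic link with isotropic inputs.

**Other algorithms.** For isotropic inputs, smoothing, averaging or label transformations achieve about $d^{s/2}$ samples or fewer [DNGL23, WDL26, DPLB24]. Our thresholds concern the two flows of [MWSE23] and are not lower bounds for other methods.

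## 2 Preliminaries: Statistical Model and Training Procedure

We observe $n$ independent samples of

$$x\sim\mathcal N(0,\Sigma),\qquad y=g(\langle u,x\rangle)+\epsilon,\qquad \|u\|_\Sigma=1 .$$

The noise is centered, sub-Gaussian and independent of $x$. We take $\Sigma$ positive definite with $\|\Sigma\|=1$, which only fixes the unit of time. Thus $\varkappa=1/\lambda_{\min}(\Sigma)$.

Expand the link and the activation in orthonormal Hermite polynomials, $g=\sum\alpha_jh_j$ and $\phi=\sum\beta_jh_j$. The information exponent is $s=\min\{j\ge1:\alpha_j\ne0\}$. Set $f(m)=\sum_{j\ge0}\alpha_j\beta_jm^j$. We keep the hypotheses of [MWSE23, Theorem 5].

**Assumption 1.** The link has polynomial growth and a weak derivative that is square integrable under $\mathcal N(0,1)$. The activation is ReLU or *smooth*, meaning $|\phi'|,|\phi''|\le C$. Moreover $f'(m)\ge c\,m^{s-1}$ on $(0,1)$.

Let $\hat\Sigma=P_n[xx^\top]$ and $\|w\|_n^2=w^\top\hat\Sigma w$. The training correlation is

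$$\hat F(w)=P_n\big[y\,\phi(\langle w,x\rangle/\|w\|_n)\big].$$

The normalized flow and its preconditioned version are

$$\dot w=\|w\|_n^2\,\nabla\hat F(w)\quad\text{(GF)},\qquad\qquad \dot w=\|w\|_n^2\,\hat\Sigma^{-1}\nabla\hat F(w)\quad\text{(PGF)}.$$

For ReLU, our results hold for every absolutely continuous solution, with $\phi'(0)\in[0,1]$ allowed to depend on the sample and on time. The initial point $w^0$ is independent of the data.

The alignment is $m(w)=\langle w,u\rangle_\Sigma/\|w\|_\Sigma$, and $m_t=m(w^t)$. The version in [MWSE23] uses $\hat\Sigma^{1/2}w$ in place of $\Sigma^{1/2}w$ and differs from ours by $O(\sqrt{d\varkappa/n})$. Ours remains meaningful for $n<d$.

The covariance enters through

$$\bar d=\operatorname{tr}\Sigma,\qquad \sigma=\|\Sigma u\|,\qquad \Lambda_\varepsilon=\min\{\|p\|:\|p\|_\Sigma=1,\ m(p)\ge1-\varepsilon/8\},\qquad d_\varepsilon=\bar d\,\Lambda_\varepsilon^2 ,$$

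where $\varepsilon\in(0,1]$. The number $\sigma\in[\varkappa^{-1/2},1]$ measures how much of the target lies in high-variance directions. Since $m(p)\le\sigma\|p\|$ when $\|p\|_\Sigma=1$,

$$\frac{\bar d}{4\sigma^2}\le d_1\le d_\varepsilon\le d_{\rm eff}:=\bar d\,\|u\|^2\le d\varkappa .\tag{2}$$

Finally, let $\tau_s(z)$ equal $1$, $\log(2/z)$ or $z^{2-s}$ according as $s=1$, $s=2$ or $s\ge3$.

## 3 Main Results: Alignment with Fewer Samples

### 3.1 General covariance

When $n<d$ the flow can eventually overfit, so we stop it according to its training correlation:

$$T_\varepsilon=\inf\{t\ge0:\hat F(w^t)\ge f(1-\varepsilon/2)\}.$$

**Theorem 1.** *Suppose Assumption 1 holds, $m_0>0$ and $\varepsilon\in(0,1]$. Put*

$$\varsigma=\sigma\vee m_0,\qquad N_0=\varsigma^{-2}m_0^{2-2s}+\bar d\,\varsigma^{-3}m_0^{3-2s}.$$

*Each statement below holds with probability at least $1-1/n$.*

*(a) Let $\phi$ be smooth and $n\gtrsim N_0+d_\varepsilon(\varsigma^{2-2s}+\varepsilon^{-2})$. Then (GF) satisfies $m_{T_\varepsilon}\ge1-\varepsilon$ and $T_\varepsilon\le C\Lambda_\varepsilon^2(\tau_s(m_0)+1/\varepsilon)$.*

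*(b) Let $\phi$ be smooth and $n\gtrsim N_0+d_1\varsigma^{2-2s}+d/\varepsilon$. Then (GF) satisfies $m_t\ge1-\varepsilon$ for all $t\ge C\varkappa(\tau_s(m_0)+\log(2/\varepsilon))$.*

*(c) For ReLU, the conclusion of (b) holds if $n\gtrsim d\,\varsigma^{-2}m_0^{2-2s}+d/\varepsilon$.*

*(d) Let $\phi$ be smooth and $n\gtrsim m_0^{2-2s}+d\,m_0^{3-2s}+d/\varepsilon$. Then (PGF) satisfies $m_t\ge1-\varepsilon$ for all $t\ge C(\tau_s(m_0)+\log(2/\varepsilon))$.*

**Remark.** By (2), $N_0\le8d_1m_0^{2-2s}$. In particular, (a) holds as soon as

$$n\gtrsim d_\varepsilon\big(m_0^{2-2s}\vee\varepsilon^{-2}\big),$$

which is (1) with $d_\varepsilon$ in place of $d\varkappa^2$. Neither $d$ nor $\lambda_{\min}(\Sigma)$ appears in (a). Parts (b) and (c) improve (1) with the same running time and no stopping rule.

### 3.2 The threshold from random initialization

Consider a sequence of problems with $n\to\infty$, in which $g$, $\phi$, the noise law, $\varepsilon\in(0,1/2]$ and a small $\nu>0$ are fixed.

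**Assumption 2.** We have $s\ge3$ and $\alpha_0=0$, and $\phi$ is smooth with $|\phi'''|\le C$. The direction of $w^0$ is uniform. The second largest eigenvalue satisfies $\lambda_2(\Sigma)\le C\sigma^2$, and $\sigma^2\bar d\ge n^\nu$.

The eigenvalue condition holds for every rank-one spiked covariance, and for every $\Sigma$ when $\sigma\asymp1$. The typical size of $|m_0|$ is $\sigma/\sqrt{\bar d}$. With $z\sim\mathcal N(0,1)$, define

$$n_*=(\bar d/\sigma^2)^{s-1/2}\approx |m_0|^{1-2s},\qquad \Gamma=\mathbb E[z\,g(z)^2]\;\mathbb E[\phi'(z)\phi''(z)].$$

We use the side condition

$$n^{1-\nu}\ge\bar d\,\sigma^{4-4s}+d_\varepsilon\,\sigma^{2-2s}.\tag{3}$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold with probability $1-o(1)$, conditionally on $m_0>0$.*

*(a) Suppose (3) holds, and either $n^{1-\nu}\ge n_*$ or $\Gamma>0$. Then (GF) satisfies $m_{T_\varepsilon}\ge1-\varepsilon$ and $T_\varepsilon\le n$.*

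*Now let $s$ be even and $\beta_s\beta_{s+1}\mathbb E[\phi'\phi'']\ne0$, as holds for $\phi=\sin+\cos$. There is a polynomial link $g_-$, depending only on $\phi,s,\varepsilon$, that meets both assumptions and has these properties.*

*(b) If (3) holds, $n^{1-\nu}\ge d$ and $n^{1+\nu}\le n_*$, then (GF) satisfies $\sup_{t\ge0}|m_t|\le\varepsilon$.*

*(c) If $n^{1-\nu}\ge d$ and $n^{1+\nu}\le d\,(\bar d/\sigma^2)^{s-3/2}$, then (PGF) satisfies $\sup_{t\ge0}|m_t|\le\varepsilon$.*

**Remark.** The population flow learns $g_-$ from any $m_0>0$, so the failures are finite-sample effects. If $\sigma\asymp1$ and $\Gamma>0$, part (a) needs only $d_\varepsilon^{1+o(1)}$ samples. For the activations above, both signs of $\Gamma$ occur (Appendix C.3).

## 4 Implications for the Spiked Model and Preconditioning

Following [MWSE23], let

$$\Sigma=\frac{I+\kappa\theta\theta^\top}{1+\kappa},\qquad \|\theta\|=1,\qquad \frac{\langle u,\theta\rangle}{\|u\|}\asymp d^{-r_1},\qquad\kappa\asymp d^{r_2},$$

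with $r_1\in[0,\frac12)$ and $r_2\in[0,1)$. Then $\sigma^2/\bar d\asymp d^{-r_0}$, where

$$r_0=\begin{cases}1,& r_2\le r_1,\\ 1-2(r_2-r_1),& r_1\le r_2\le2r_1,\\ 1-r_2,& r_2\ge2r_1.\end{cases}$$

Define

$$r_*=(s-\tfrac12)r_0,\qquad r_{\rm pre}=1+(s-\tfrac32)r_0,\qquad \mathcal C=\{r_2\le2r_1,\ \ sr_2\ge s-\tfrac32+r_1\}.$$

The corner $\mathcal C$ is a fraction $1/(s(2s-1))$ of the parameter rectangle. A flow *succeeds* if it attains alignment $1-\varepsilon$ as in Theorem 2(a) or Theorem 1(d).

**Corollary 3.** *Let $g,\phi,w^0,\varepsilon$ be as in Theorem 2, and let $n\asymp d^r$. With probability $1-o(1)$, given $m_0>0$:*

*(i) Outside $\mathcal C$, (GF) succeeds if $r>r_*$. Inside $\mathcal C$, it succeeds if $r>1+(s-1)(2r_1-r_2)$.*

*(ii) Outside $\mathcal C$, let $g=g_-$ and let $r<r_*$ be close enough to $r_*$. If $r_*>1$, then (GF) has $|m_t|\le\varepsilon$ for all $t$. If $r_*\le1$, this holds for $t\le n^{1-\nu}/\bar d$, for any fixed $\nu>0$.*

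*(iii) (PGF) succeeds if $r>r_{\rm pre}$. For $g=g_-$ and $1<r<r_{\rm pre}$, it has $|m_t|\le\varepsilon$ for all $t$.*

*(iv) If $\Gamma>0$ and $r_2>2r_1$, then (GF) succeeds for every $r>1-r_2$.*

Whenever $r_2>r_1$, the exponent in (i) is strictly below $r_{\rm pre}$, even inside $\mathcal C$. For even $s$, there is then a polynomial range of sample sizes on which (GF) learns $g_-$ and (PGF) never does.

For example, take $s=4$, $r_1=1/5$ and $r_2=1/2$. The bounds of [MWSE23] are $d^{3.5}$ without preconditioning and $d^{2.5}$ with it. The true worst-case thresholds are $d^{1.75}$ and $d^{2.25}$. If $\Gamma>0$, then $d^{0.5+o(1)}$ samples suffice for (GF).

## 5 Technical Overview

The proof of (1) bounds the gradient noise over the whole sphere. We bound it only on the region that the flow visits. The escape from small alignment uses a differential inequality as in [BGJ21]. Controlling noise along the trajectory has a precedent in tensor PCA [BGJ20].

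The main difficulty is that $\|w^t\|_\Sigma$ can change by large factors, so a small displacement of $w^t$ need not be small after normalization. Scale invariance conserves $\|w^t\|$ [ALL19], and therefore

$$\tfrac12\|w^t-w^{t_1}\|^2=\langle w^t-w^{t_1},w^t\rangle .$$

We compare the right side with the progress $\langle w^t-w^{t_1},p\rangle$ toward a good predictor $p$, in the spirit of the perceptron proof. This gives

$$\|w^t-w^{t_1}\|\le C\,m_t\,\|p\|\,\|w^t\|_\Sigma .$$

Hence the noise at alignment $m$ is about $m\sqrt{d_\varepsilon/n}$, with no condition number.

For the threshold, we expand the noise one order further. During the escape,

$$\dot m\approx\sigma^2\big(f'(m)+\Gamma\,t\,\bar d/n\big).$$

The second term is the effect of each sample on its own preactivation. At the escape time $t\approx\sigma^{-2}m_0^{2-s}$, the two terms balance when $n\approx n_*$. Below $n_*$, the sign of $\Gamma$ decides the direction of motion.

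## 6 Conclusion

The normalized flow adapts to the covariance without preconditioning, and in the spiked model preconditioning forfeits part of that gain. Several questions remain.

- We prove no lower bound for odd $s$, and no matching lower bound for (GF) in $\mathcal C$.
- The dimension-free and sharp results require smooth activations.
- The stopping rule uses the scalar $f(1-\varepsilon/2)$, and we do not discretize time.

## Appendix A. Gradients and Local Concentration

Both flows commute with rescaling of $w$. We therefore condition on $w^0$ and take $\|w^0\|_\Sigma=1$. Let $\theta$ be a unit top eigenvector of $\Sigma$, and set

$$\eta=\sqrt{\bar d/n},\qquad e=\Sigma u/\sigma,\qquad \rho=\|w\|_n,\qquad v=w/\rho,\qquad\bar v=w/\|w\|_\Sigma .$$

Define

$$J(v)=P[y\phi'(\langle v,x\rangle)x],\qquad \Delta(v)=(P_n-P)[y\phi'(\langle v,x\rangle)x],\qquad\omega=\langle J(v)+\Delta(v),v\rangle,$$

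$$G=J(v)+\Delta(v)-\omega\hat\Sigma v,\qquad \bar G=f'(m)\,\Sigma(u-m\bar v).$$

Then $\nabla\hat F=G/\rho$ and $\langle G,w\rangle=0$. Along (GF),

$$\dot w=\rho G,\qquad\|w^t\|=\|w^0\|,\qquad\tfrac{d}{dt}\hat F=\|G\|^2 .\tag{4}$$

For ReLU the chain rule holds almost everywhere, because an absolutely continuous preactivation has zero derivative almost everywhere on its zero set. Given the data, $G$ is bounded. Hence $\rho$ neither vanishes nor diverges in finite time.

For (PGF) we always whiten, replacing $(x,w,u)$ by $(\Sigma^{-1/2}x,\Sigma^{1/2}w,\Sigma^{1/2}u)$. This preserves $m$ and $\hat F$. In the new variables $\Sigma=I$, $\sigma=1$ and $\bar d=d$, and we take $\theta=e=u$. The flow is $\dot w=\rho QG$ with $Q=\hat\Sigma^{-1}$.

By Cauchy–Schwarz, $|f'(m)|\le C|m|^{s-1}$. Gaussian integration by parts [MWSE23, Lemma 11] gives $J(\bar v)\in f'(m)\Sigma u+\mathbb R\,\Sigma\bar v$. Thus

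$$\bar G=J(\bar v)-\langle J(\bar v),\bar v\rangle\,\Sigma\bar v.\tag{5}$$

Fix a deterministic vector $p$, which will be a minimizer in the definition of $\Lambda_\varepsilon$ or $\Lambda_1$. Let $U=\operatorname{span}(w^0,e,\theta,p)$. With Euclidean distance, define

$$\mathcal V_D=\{\xi:\|\xi\|_\Sigma\le1,\ \operatorname{dist}(\xi,U)\le D\},\qquad\delta_0(D)=\min\{n^{-1/2}+D\eta,\ \sqrt{d/n}\}.$$

Every Euclidean unit vector belongs to $\mathcal V_1$.

We use the following consequence of [Dir15, Theorem 5.5] and the majorizing measures theorem [Tal14]. Let $(Z_a)$ be a centered Gaussian process. Suppose $\|X_a\|_{\psi_2}\le C$ and $\|X_a-X_b\|_{\psi_2}\le C\|Z_a-Z_b\|_{L^2}$. Then for $q\ge1$, with probability at least $1-\exp(-q)$,

$$\sup_a|(P_n-P)X_a^2|\le C'(W+W^2),\qquad W=\big(\mathbb E\sup_aZ_a+\sqrt q\big)/\sqrt n .\tag{6}$$

**Lemma 4.** *Let $K=K(x,y)$ satisfy $\mathbb EK^4\le C$ and $\mathbb P(|K|>C\log^Cn)\le n^{-10}$. Let $\psi_1,\psi_2:\mathbb R^2\to\mathbb R$ be $C$-Lipschitz in the second argument, with $|\psi_j(\cdot,0)|\le C$. Write $z_0=\langle w^0,x\rangle$. With probability at least $1-n^{-3}$, for all $D\in[0,\infty]$ with $\delta_0(D)\le1$,*

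$$\sup_{\xi,\xi'\in\mathcal V_D}\big|(P_n-P)[K\,\psi_1(z_0,\langle\xi,x\rangle)\,\psi_2(z_0,\langle\xi',x\rangle)]\big|\prec\delta_0(D).$$

**Proof.** Write $\xi\in\mathcal V_D$ as $\xi_U+\xi_\perp$, with $\xi_U\in U$ and $\|\xi_\perp\|\le D$. Then $\|\xi_U\|_\Sigma\le1+D$, so

$$\mathbb E\sup_{\xi\in\mathcal V_D}\langle\xi,x\rangle\le\min\{2(1+D)+D\sqrt{\bar d},\ \sqrt d\}\le C\sqrt n\,\delta_0(D).$$

Truncate $K$ at $L_0=C\log^Cn$, obtaining $\tilde K$. With probability at least $1-n^{-9}$ this changes no sample. By Hölder's inequality, it changes the expectations by $O(n^{-5/2})$.

Apply (6) with $q=10\log n$ to the two families $\tilde K\psi_1/L_0\pm\psi_2$, and polarize. The dominating process is $\langle\xi,x\rangle+\langle\xi',x'\rangle$, with $x'$ an independent copy of $x$. Finish with a union bound over $D=\infty$ and $D=2^j/\sqrt{\bar d}$, $0\le j\le\lceil\log_2n\rceil$. ∎

**Lemma 5.** *There is $L=C\log^Cn$ with the following property. Set $\delta(D)=L\delta_0(D)$ for smooth $\phi$, and $\delta(D)=L\sqrt{d/n}$ for ReLU. With probability at least $1-1/n$, whenever $\delta(D)\le1/4$ and $\bar v,k,k'\in\mathcal V_D$, each of*

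$$|\langle k,(\hat\Sigma-\Sigma)k'\rangle|,\qquad|\langle\Delta(v),k\rangle|,\qquad|\hat F(w)-f(m(w))|,\qquad|\langle G-\bar G,k\rangle|$$

*is at most $\delta(D)$.*

**Proof.** First let $\phi$ be smooth. Lemma 4 bounds the first quantity. Consequently $v=(1+O_\prec(\delta_0(D)))\bar v\in2\mathcal V_D$. Lemma 4 with $K=y$ then bounds $\langle\Delta(v),k\rangle$ and $(P_n-P)[y\phi(\langle v,x\rangle)]$.

Replacing $v$ by $\bar v$ in the population terms costs $O_\prec(\delta_0(D))$, since $\phi$ and $\phi'$ are Lipschitz. This gives the third bound and, by (5), the fourth.

For ReLU take $D=\infty$, and note that $J(v)=J(\bar v)$. Only the bound on $\Delta$ needs a new argument. Truncate $y$ at $L_0$. Almost surely, fewer than $d$ preactivations vanish at once. By Cauchy–Schwarz, they contribute $O_\prec(\sqrt{d/n})$.

For the remaining terms, restrict $k$ to a $1/2$-net of the $\Sigma$-sphere of size $5^d$, and symmetrize. Given the sample, the indicators $\mathbf 1\{\langle v,x_i\rangle>0\}$ have at most $(n+1)^d$ patterns. Each Rademacher average is sub-Gaussian with variance proxy $L_0^2\|k\|_n^2/n$. For $q=3\log n$ and $n\ge d$, the $L^q$ norm of $\sup_k\|k\|_n$ is $O(1)$. So the supremum has $L^q$ norm at most $CL_0\sqrt{d\log n/n}$, and Markov's inequality concludes. ∎

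We work on this event from now on. For (PGF), it gives $\|Q-I\|\prec\eta$ and $I/2\preceq Q\preceq2I$.

## Appendix B. Proof of Theorem 1

Throughout, $c_1>0$ is a constant that can be made as small as needed by enlarging the constant in $\gtrsim$.

### B.1 Escaping the initialization

Set

$$b_t=\langle w^t,e\rangle,\qquad R_t=\|w^t-w^0\|,\qquad S_t=\sigma\int_0^t|m_\tau|^{s-1}d\tau .$$

Then $m_t=\sigma b_t/\|w^t\|_\Sigma$. Fix a constant $\varrho\in(0,1/8]$, and suppose $|b_0|\le\varrho$ and $\delta(1)\le1/4$. Let $t_1$ be the first time at which $R_t=\varrho$.

On $[0,t_1]$ we have $\|w\|_\Sigma\in[\frac78,\frac98]$, $\rho\in[\frac12,2]$, $\bar v\in\mathcal V_{2R_t}$, $|b_t|\le2\varrho$ and $|m_t|\le3\varrho\sigma$. Since $\|\Sigma\bar v\|\le1$,

$$\|\bar G\|\le C\sigma|m|^{s-1},\qquad\langle\bar G,e\rangle\ge c\,\sigma m^{s-1}\ \text{ if }m>0.\tag{7}$$

Lemma 5 gives $\|G-\bar G\|\le\delta(1)$. Hence

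$$R_t\le C(S_t+\delta(1)t),\qquad|\langle G-\bar G,e\rangle|\le\delta(2R_t),\tag{8}$$

$$b_t=b_0+\int_0^t\rho\langle\bar G,e\rangle+\int_0^t\rho\langle G-\bar G,e\rangle+Y_t .\tag{9}$$

Here $Y_t=0$ for (GF). For (PGF), $Y_t=\int_0^t\rho\langle(Q-I)G,e\rangle\prec\eta S_t+\eta^2t$.

We will use a *comparison principle*. Let $\beta\in(0,1]$ and $t'=t_0+C\sigma^{-s}\tau_s(\beta)$, with $C$ large. If $b_t\ge c(\beta+S_t)$ on $[t_0,t'\wedge t_1]$, then $t_1<t'$. Otherwise $\dot S\ge c'\sigma^s(\beta+S)^{s-1}$ on $[t_0,t']$, and integration contradicts $b_t\le2\varrho$.

**Proposition 6.** *Assume the hypotheses of any part of Theorem 1, and let $m_0\le\sigma/8$ and $\varrho=1/8$. Then $t_1\le C\sigma^{-2}\tau_s(m_0)$, $m_t>0$ on $[0,t_1]$, and $m_{t_1}\ge c\sigma$.*

**Proof.** Let $\bar t=C\sigma^{-s}\tau_s(b_0)$, so that $1\le\bar t\le C\sigma^{-2}\tau_s(m_0)$. Take $t\le\bar t\wedge t_1$ with $b\ge b_0/4$ on $[0,t]$. We claim that the last two terms of (9) have total size at most $Cc_1(b_0+S_t)$, and that $R_t\le CS_t+\varrho/2$.

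Suppose first that $\phi$ is ReLU or $s=1$. The sample size gives $\delta(1)\le c_1\sigma m_0^{s-1}$, using (2) when $s=1$. Thus $\delta(1)t\le Cc_1S_t$, and the claim follows from (8) and the bound on $Y_t$.

Otherwise $\bar t\prec\sigma^{-2}m_0^{2-s}$. By (8), the two terms are

$$O_\prec\big(\bar t\,n^{-1/2}+\eta\bar t\,S_t+\eta^2\bar t^2\big).$$

Since $b_0=m_0/\sigma$,

$$\frac{\bar t^2}{n}\prec b_0^2\,\frac{\sigma^{-2}m_0^{2-2s}}n,\qquad\eta^2\bar t^2\prec b_0\,\frac{\bar d\,\sigma^{-3}m_0^{3-2s}}n .$$

The claim now follows from $n\gtrsim N_0$.

By (7) and (9), $b_t\ge b_0/2+cS_t$. Continuity extends this to all $t\le\bar t\wedge t_1$, and comparison gives $t_1<\bar t$. Finally, $R_{t_1}=\varrho$ forces $S_{t_1}\ge c$, and so $b_{t_1}\ge c$. ∎

### B.2 Growth of the alignment

**Proposition 7.** *Consider (GF). Let $\ell\in[c,1)$ and $\ell_\pm=\ell\pm\ell(1-\ell)/4$. Suppose $\|p\|_\Sigma=1$ and $m(p)\ge1-(1-\ell)/4$, and put $\Lambda=\|p\|$. At a time $t_1$, suppose $\bar v\in\mathcal V_1$ and $\underline m:=m_{t_1}\ge c\sigma$. With $\chi=\underline m^{s-1}\wedge(1-\ell)$, assume*

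$$n\gtrsim\bar d\Lambda^2\chi^{-2}\ \text{ (smooth)},\qquad n\gtrsim d\,\underline m^{-2}\chi^{-2}\ \text{ (ReLU)}.$$

*Let $t_2$ be the first time $t\ge t_1$ with $\hat F(w^t)\ge f(\ell)$. Then*

$$t_2-t_1\le C\Lambda^2\big(\tau_s(\underline m)+(1-\ell)^{-1}\big),\qquad m_{t_2}\ge\ell_-,$$

*and $0<m_t\le\ell_+\vee\underline m$ on $[t_1,t_2]$. The lower bound on $f'$ is needed only on $(0,\ell_+\vee\underline m)$.*

**Proof.** Since $\Lambda\ge1/(2\sigma)$, we can fix a constant $M\ge500$ with $M\Lambda\underline m\ge4$. The sample size then gives

$$\delta(M\Lambda\mu)\le c_1\mu\chi\qquad\text{for }\mu\in[\underline m/2,1].\tag{10}$$

Integrating the lower bound on $f'$ gives

$$|f(a)-f(a')|\ge c|a-a'|(a\vee a')^{s-1}\qquad\text{for }a,a'\in[0,\ell_+\vee\underline m].\tag{11}$$

If $t_2=t_1$, then $f(\underline m)\ge f(\ell)-c_1(1-\ell)$, and (11) gives $\underline m\ge\ell_-$.

Otherwise $f(\underline m/2)<\hat F(w^{t_1})<f(\ell)$. On $[t_1,t_2]$ define $\mu_t\in[\underline m/2,\ell]$ by $f(\mu_t)=\hat F(w^t)$. By (4), $\mu_t$ is nondecreasing. Also $\mu_t^{s-1}(1-\mu_t)\ge2^{-s}\chi$. We claim that

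$$|m_t-\mu_t|\le\tfrac14\mu_t(1-\mu_t),\qquad\operatorname{dist}(\bar v^t,U)\le M\Lambda\mu_t .\tag{12}$$

Both inequalities are strict at $t_1$, by (10), (11) and the choice of $M$. Suppose they hold on $[t_1,t]$. It suffices to show that both are strict at $t$.

**Step 1. The first inequality.** Lemma 5, (10) and (11) give

$$|m_t-\mu_t|\le Cc_1\mu_t^{2-s}\chi<\tfrac14\mu_t(1-\mu_t).$$

**Step 2. Comparing two directions.** For $\tau\in[t_1,t]$, put $\gamma_\tau=f'(m_\tau)(1-\mu_\tau)\ge c\chi$. By (12), $m(p)-m_\tau\ge(1-\mu_\tau)/2$. Hence $\langle\bar G_\tau,p\rangle\ge\gamma_\tau/2$, and Lemma 5 yields

$$\langle G_\tau,p\rangle\ge\gamma_\tau/4.\tag{13}$$

Next, $\langle\bar G_\tau,\bar v^t\rangle=f'(m_\tau)X$, where $X=m_t-m_\tau\langle\bar v^\tau,\bar v^t\rangle_\Sigma$. We have $X\le m_t+m_\tau\le\frac52\mu_t$. We also have

$$X\le1-m_\tau+\tfrac12\|\bar v^\tau-\bar v^t\|_\Sigma^2\le3(1-m_\tau)+2(1-m_t)\le\tfrac{25}4(1-\mu_\tau).$$

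One of $\mu_t$ and $1-\mu_\tau$ is at least $1/2$, so $X\le13\mu_t(1-\mu_\tau)$. Both $\bar v^\tau$ and $\bar v^t$ lie in $\mathcal V_{M\Lambda\mu_t}$. Lemma 5, (10) and (13) therefore give

$$\langle G_\tau,\bar v^t\rangle\le14\mu_t\gamma_\tau\le56\mu_t\langle G_\tau,p\rangle .$$

**Step 3. The second inequality.** By conservation of $\|w\|$,

$$\tfrac12\|w^t-w^{t_1}\|^2=\|w^t\|_\Sigma\int_{t_1}^t\rho_\tau\langle G_\tau,\bar v^t\rangle\,d\tau\le56\mu_t\|w^t\|_\Sigma\,\langle w^t-w^{t_1},p\rangle .$$

Thus $\|w^t-w^{t_1}\|\le112\mu_t\Lambda\|w^t\|_\Sigma$. Moreover,

$$\operatorname{dist}(w^{t_1},U)\le\|w^{t_1}\|_\Sigma\le\|w^t\|_\Sigma+\|w^t-w^{t_1}\|.$$

Hence $\operatorname{dist}(\bar v^t,U)\le1+224\Lambda\mu_t<M\Lambda\mu_t$. This proves (12).

**Step 4. Time.** By (4) and (13), $f'(\mu_t)\dot\mu_t=\|G\|^2\ge\gamma_t^2/(16\Lambda^2)$. Therefore

$$\dot\mu\ge c\Lambda^{-2}\mu^{s-1}(1-\mu)^2 .$$

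Integration bounds $t_2-t_1$. The other conclusions follow from (12). ∎

### B.3 Final convergence

**Proposition 8.** *Suppose $n\gtrsim d/\varepsilon$ and $m_{t_2}\ge\ell_0$ for a constant $\ell_0>0$. For either flow, $m_t\ge1-\varepsilon$ for all $t\ge t_2+C\varkappa\log(2/\varepsilon)$. For (PGF), $\varkappa=1$ after whitening.*

**Proof.** Put $\delta=\delta(\infty)\le c_1\sqrt\varepsilon$. Since $\hat F$ is nondecreasing, $f(m_t)\ge f(\ell_0)-2\delta$. By continuity, $m_t>\ell_0/2$ for all $t\ge t_2$.

Let $\vartheta=\arccos m$ and $k=(u-m\bar v)/\sin\vartheta$. This is the unit tangent of the geodesic from $\bar v$ to $u$ on the $\Sigma$-sphere. Lemma 5 gives

$$|\langle G,k\rangle-f'(m)\sin\vartheta|\le\delta .$$

Set $H=\hat F(u)-\hat F(w)$. Integrating along the geodesic yields

$$c\vartheta^2-C\delta^2\le H\le C(\vartheta^2+\delta^2).$$

If $H\ge C'\delta^2$ with $C'$ large, then $\langle G,k\rangle\ge c\sqrt H$. Since $\|k\|^2\le\varkappa$, this gives $\dot H\le-\|G\|^2/2\le-cH/\varkappa$. As $H$ is nonincreasing, it is at most $C'\delta^2\vee c_1\varepsilon$ from the stated time on. Then $1-m\le\vartheta^2/2\le\varepsilon$. ∎

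**Proof of Theorem 1.** If $m_0\le\sigma/8$, take $t_1$ from Proposition 6. Otherwise take $t_1=0$. In both cases $\bar v^{t_1}\in\mathcal V_1$ and $m_{t_1}\ge c\varsigma$.

For (a), note that $\hat F\le f(3/8)+\delta(1)<f(1/2)$ before $t_1$, so $T_\varepsilon\ge t_1$. Apply Proposition 7 with $\ell=1-\varepsilon/2$ and $\Lambda=\Lambda_\varepsilon$.

For (b) and (c), apply it with $\ell=1/2$ and $\Lambda=\Lambda_1$, and then apply Proposition 8. The time bounds use $\sigma^{-2}\le4\Lambda^2\le4\varkappa$.

For (d), $\sigma=1$ after whitening, so Proposition 8 applies directly at $t_1$. ∎

## Appendix C. Proof of Theorem 2

### C.1 The drift

Define the scales

$$b_*=(\eta^2\sigma^{1-2s})^{1/(2s-3)},\qquad t_*=\sigma^{-s}b_*^{2-s}.$$

They satisfy

$$\sigma\eta^2t_*^2=b_*,\qquad(b_*\sqrt{\bar d})^{2s-3}=n_*/n,\qquad(\eta t_*)^{2(2s-3)}=\eta^2\sigma^{4-4s}.\tag{14}$$

Represent the direction of $w^0$ by a standard Gaussian vector. Its squared $\Sigma$-norm has mean $\bar d$ and variance at most $2\bar d$. By Assumption 2 and (3), there is $\iota=n^{-c}$ such that, with probability $1-o(1)$, for $k\in\{e,\theta\}$,

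$$\bar d^{-1/2}\prec|b_0|,\qquad\max\{\eta,\ \bar d^{-1/2},\ |b_0|,\ |\langle w^0,k\rangle_\Sigma|\}\le\iota\sigma,\qquad\eta t_*\le\iota^2 .\tag{15}$$

For (GF), we also have $|b_0|\prec\bar d^{-1/2}$.

In part (c), (15) holds in the whitened variables, with $b_0=m_0$ and with $b_*,t_*$ defined in those variables. Indeed, $n^\nu\le d\le n^{1-\nu}$. Also, $m_0^2$ equals the original $\sigma^2/\bar d$ up to logarithms. This ratio is at most $n^{-\nu}$, and it is at least $c/d$ because $\bar d\le1+C\sigma^2d$.

**Lemma 9.** *Given (15), with probability $1-o(1)$, for all $t\le t_1\wedge(\iota/\eta)$,*

$$\langle G-\bar G,e\rangle=\Gamma\sigma\eta^2t+O_\prec(\mathcal E_t),\qquad\mathcal E_t:=n^{-1/2}+\eta S_t+\iota\sigma\eta^2t .$$

**Proof.** Write $\delta_t=\delta(2R_t)$. By (8),

$$R_t\prec S_t+\eta t,\qquad\delta_t\prec n^{-1/2}+\eta S_t+\eta^2t .\tag{16}$$

If $S_t>\iota$, then $\eta^2t\le\eta S_t$, and the claim follows from (8). We therefore assume $S_t\le\iota$. Below, $k\in\{e,\theta\}$.

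**Step 1. Estimates at initialization.** Put

$$\zeta_k(v)=\nabla_v\langle\Delta(v),k\rangle=(P_n-P)[y\phi''(\langle v,x\rangle)\langle k,x\rangle x].$$

Write $\zeta=\zeta_k(w^0)$ and $\Delta_0=\Delta(w^0)$. We have $\operatorname{tr}\Sigma^2\le1+\lambda_2\bar d\le C\sigma^2\bar d$. Hölder's and Chebyshev's inequalities give, with probability $1-o(1)$,

$$\|\zeta\|\prec\eta,\qquad\|\zeta\|_\Sigma\prec\sigma\eta,\qquad|\langle\zeta,w^0\rangle|+|\langle\Delta_0,k\rangle|\prec n^{-1/2}.\tag{17}$$

Expand $\langle\zeta,\Delta_0\rangle$ as a double sum over the samples. The centered vector summands have covariance at most $C\Sigma$. So the off-diagonal part has second moment $O(\bar d/n^2)$, and the diagonal part has variance $O(\bar d^2/n^3)$. The subtracted means have norm $O(1)$, and $\operatorname{Var}\|x\|^2\le2\bar d$. Hence, with probability $1-o(1)$,

$$\langle\zeta,\Delta_0\rangle=\eta^2\Big(\mathbb E[y^2(\phi'\phi'')(z_0)\langle k,x\rangle]+O_\prec(\bar d^{-1/2})\Big).$$

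Write $z=\langle u,x\rangle$ and $z_0=m_0z+\sqrt{1-m_0^2}\,z'$, with $z'$ independent of $z$. By (15),

$$\mathbb E[\langle k,x\rangle\mid z,z']=\sigma\langle k,e\rangle z+O(\iota\sigma)z' .$$

Also $\mathbb E[y^2z]=\mathbb E[g(z)^2z]$, and $\phi'\phi''$ is bounded and Lipschitz. Therefore

$$\langle\zeta,\Delta_0\rangle=\sigma\eta^2\big(\Gamma\langle k,e\rangle+O_\prec(\iota)\big).\tag{18}$$

Finally, apply Lemma 4 with $\psi_1(z_0,t)=(\phi^{(j)}(z_0+at)-\phi^{(j)}(z_0))/a$ and $\psi_2(z_0,t)=t$. Take $K=y$ for $j=1$, and $K=y\langle k,x\rangle$ for $j=2$. For all dyadic $a\in[1/n,1]$, all $D\le1/\sigma$, $\xi\in a\mathcal V_D$ and $\xi'\in\mathcal V_D$, we obtain

$$|\langle\Delta(w^0+\xi)-\Delta_0,\xi'\rangle|+|\langle\zeta_k(w^0+\xi)-\zeta,\xi'\rangle|\prec a\,\delta_0(D).\tag{19}$$

**Step 2. A bootstrap hypothesis.** Let $a_t=n^{-1/2}+S_t+\sigma\eta t$. Both $a_t$ and $\mathcal E_t$ are nondecreasing. By (15) and (16),

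$$a_t\prec\iota,\qquad\delta_t\prec a_t\wedge\iota\eta,\qquad\iota\eta a_t+\iota\sigma\delta_t\prec\mathcal E_t .\tag{20}$$

For (GF), assume $|\langle w^\tau-w^0,\theta\rangle|\le a_\tau\log n$ for $\tau\le t$. Since $\lambda_2\le C\sigma^2$,

$$\|w^t-w^0\|_\Sigma\le a_t\log n+C\sigma R_t\prec a_t .$$

For (PGF), the same conclusion follows directly from (16).

Thus $\rho-1\prec a_t$. The vector $\xi=v-w^0$ satisfies $\|\xi\|_\Sigma\prec a_t$ and $\operatorname{dist}(\xi,U)\le2R_t\prec a_t/\sigma$. Choose a dyadic $a$ with $a_t\le a\prec a_t$ such that $\xi\in a\mathcal V_{2R_t/a}$ and $2R_t/a\le1/\sigma$.

**Step 3. Normalization errors.** Integration by parts gives $J(v)=A\Sigma u+B\Sigma v$, where

$$A=\mathbb E[g'(z)\phi'(\langle v,x\rangle)],\qquad B=\mathbb E[g(z)\phi''(\langle v,x\rangle)].$$

We have $\|v\|_\Sigma=1+O(\delta_t)$, and $g$ has no Hermite terms of degree below $s$. Hence

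$$|A-f'(m)|\le C\delta_t|m|^{s-1},\qquad|B|\le C|m|^s,\qquad\omega=mf'(m)+B+O(\delta_t).$$

Consequently

$$E:=G-\bar G-\Delta(v)=(A-f'(m))\sigma e+O(\delta_t)\Sigma v-\omega(\hat\Sigma-\Sigma)v .$$

Here $|m|+|\omega|\prec\iota\sigma$. Since $\|\Sigma w^0\|^2\le\langle\theta,w^0\rangle^2+\lambda_2\le C\sigma^2$, we have $\|\Sigma v\|\prec\sigma+a_t$. Also $\langle\Sigma v,k\rangle\prec\iota\sigma+a_t$. Lemma 5 and (20) now give

$$\|E\|\prec\iota\eta(\sigma+a_t),\qquad\langle E,k\rangle\prec\delta_t(\iota\sigma+a_t)\prec\mathcal E_t .\tag{21}$$

**Step 4. Expanding the noise.** By Taylor's formula and (19),

$$\langle\Delta(v)-\Delta_0,k\rangle-\langle\zeta,\xi\rangle\prec a^2\delta_0(2R_t/a)\prec a_t\delta_t\prec\mathcal E_t .$$

For (GF), (17) gives

$$\langle\zeta,\xi\rangle=\rho_t^{-1}\int_0^t\rho_\tau\langle\zeta,G_\tau\rangle\,d\tau+O_\prec(n^{-1/2}).$$

For (PGF), there is an extra error $O_\prec(\eta(\eta S_t+\eta^2t))=O_\prec(\mathcal E_t)$. Split $G=\Delta_0+(\Delta(v)-\Delta_0)+E+\bar G$. The four parts contribute as follows.

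- By (18), $\Delta_0$ contributes $\Gamma\sigma\langle k,e\rangle\eta^2t+O_\prec(\iota\sigma\eta^2t)$.
- By (17), $\zeta\in O_\prec(\sigma\eta)\mathcal V_{1/\sigma}$. So (19) bounds the second contribution by $O_\prec(t\eta^2a_t)=O_\prec(\iota\eta a_t)$.
- By (21), $E$ contributes $O_\prec(\iota t\eta^2(\sigma+a_t))$.
- By (7), $\bar G$ contributes $O_\prec(\eta S_t)$.

All these errors are $O_\prec(\mathcal E_t)$. Together with (17) and (21), this proves

$$\langle G-\bar G,k\rangle=\Gamma\sigma\langle k,e\rangle\eta^2t+O_\prec(\mathcal E_t).\tag{22}$$

**Step 5. Closing the bootstrap.** By (15), $tn^{-1/2}\le\iota\sigma\eta t$, so $t\mathcal E_t\le3\iota a_t$. Integrating (22) with $k=\theta$ gives

$$|\langle w^t-w^0,\theta\rangle|\le CS_t+C\sigma\eta^2t^2+O_\prec(\iota a_t)\le C'a_t<a_t\log n .$$

By continuity the hypothesis persists. Taking $k=e$ in (22) proves the lemma. ∎

By (15),

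$$tn^{-1/2}=\eta t\,\bar d^{-1/2}\le\sqrt\iota\,(\sigma\eta^2t^2+\bar d^{-1/2}).$$

Substituting Lemma 9 into (9) therefore gives, uniformly for $t\le t_1\wedge(\iota/\eta)$,

$$b_t=b_0+\int_0^t\rho\langle\bar G,e\rangle+\Gamma\sigma\eta^2\int_0^t\rho_\tau\tau\,d\tau+Y_t+o\big(|b_0|+S_t+\sigma\eta^2t^2\big).\tag{23}$$

By (15), this range includes all $t\le t_1\wedge Ct_*$.

### C.2 Proof of part (a)

Take $\varrho=1/8$, and recall that $b_0>0$.

Suppose $n^{1-\nu}\ge n_*$. By (14), $b_*=o(b_0)$. The time $\bar t=C\sigma^{-s}b_0^{2-s}$ satisfies $\bar t\le Ct_*$ and

$$\sigma\eta^2\bar t^2=C^2b_0(b_*/b_0)^{2s-3}=o(b_0).$$

By (7), (23) and continuity, $b_t\ge c(b_0+S_t)$ up to $\bar t\wedge t_1$. Comparison gives $t_1<\bar t$.

Suppose instead that $\Gamma>0$. The same argument gives $b_t\ge c(b_0+S_t+\sigma\eta^2t^2)$. For $t\ge t_*$, this is at least $c(b_*+S_t)$. Comparison gives $t_1\le Ct_*$.

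In either case $\delta(1)t_1=o(1)$. Then (8) forces $S_{t_1}\ge c$, and so $m_{t_1}\ge c\sigma$. By (3), Proposition 7 applies with $\ell=1-\varepsilon/2$, as in the proof of Theorem 1(a). The total time is at most $Ct_*+C\Lambda_\varepsilon^2\sigma^{2-s}\le n$. ∎

### C.3 Proof of parts (b) and (c)

**Step 1. The link.** For an integer $j\ge s+3$, consider

$$g=\frac{h_s}{s\beta_s}+\frac2\varepsilon\,\frac{h_{s+1}}{(s+1)\beta_{s+1}}+h_j\pm h_{j+1}.$$

Since $\phi''$ is square integrable, $j\beta_j\to0$. Thus, for large $j$,

$$f'(m)=m^{s-1}\big(1+2m/\varepsilon+\pi(m)\big),\qquad\sup_{|m|\le1}|\pi(m)|\le\tfrac12 .$$

So Assumption 1 holds. The Hermite recurrence gives

$$\mathbb E[zg(z)^2]=2\sqrt{s+1}\,\alpha_s\alpha_{s+1}\pm2\sqrt{j+1}.$$

For large $j$, the choice of sign therefore determines the sign of $\Gamma$. Let $g_-$ be the choice with $\Gamma<0$.

Now replace $(u,g(z))$ by $(-u,g(-z))$. This leaves the data and the flows unchanged, and reverses the signs of $m$ and $\Gamma$. Because $s$ is even, the reflected problem satisfies

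$$\Gamma>0,\qquad f'(m)\ge\tfrac14m^{s-1}\ \text{on }(0,\varepsilon/8],\qquad f(\varepsilon)\le\Big(\frac3{2s}-\frac2{s+1}\Big)\varepsilon^s\le0=f(0).\tag{24}$$

We work in this problem with $\varrho=\varepsilon/48$. Then $|m_t|\le\varepsilon/16$ on $[0,t_1]$, so (7) remains valid.

**Step 2. The drift overrides the initial sign.** In (b), the ratio $|b_0|/b_*$ is polynomially small by (14). In (c), the same holds because

$$(|b_0|/b_*)^{2s-3}=|m_0|^{2s-3}n/d\prec n^{-\nu}.$$

Put $\beta=b_*/\log n$, so that $|b_0|=o(\beta)$.

Take $t\le t_1\wedge Ct_*$ with $b\ge-2\beta$ on $[0,t]$. Times at which $m\le0$ contribute at most

$$C\sigma^s\beta^{s-1}t_*=C\beta(\beta/b_*)^{s-2}=o(\beta)$$

in absolute value, both to $S_t$ and to $\int\rho\langle\bar G,e\rangle$. For (PGF), $\eta^2t_*=b_*^{s-1}$, so $Y_t=o(S_t+\beta)$. Hence (23) gives

$$b_t\ge-\beta+c(S_t+\sigma\eta^2t^2).$$

By continuity, this holds up to $t_1\wedge Ct_*$. For $t\ge t_*$, it implies $b_t\ge\frac c2(b_*+S_t)$. As in part (a), we conclude that $t_1\le Ct_*$ and $m_{t_1}\ge c\sigma$.

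**Step 3. Trapping.** For (GF), apply Proposition 7 with $\ell=\varepsilon/16$ and $\Lambda=\Lambda_\varepsilon$, using (3) and (24). For (PGF), $m_{t_1}$ is already bounded below by a constant, and we set $t_2=t_1$.

In both cases $|m_t|\le\varepsilon/8$ up to $t_2$, and $m_{t_2}>0$. Moreover, $\hat F(w^{t_2})\ge c_2$ for a constant $c_2>0$.

Since $n^{1-\nu}\ge d$, we have $\sup_w|\hat F(w)-f(m(w))|=o(1)$. Monotonicity of $\hat F$ then gives $f(m_t)>0$ for all $t\ge t_2$. By (24), $m_t$ can reach neither $0$ nor $\varepsilon$. ∎

## Appendix D. Proof of Corollary 3

Direct calculation gives $\bar d\asymp d^{1-r_2}$ and

$$\sigma^2\asymp\frac{d^{-2r_1}+d^{-2r_2}}{d^{-2r_1}+d^{-r_2}}\asymp d^{-q},\qquad q=\min\{r_2,(2r_1-r_2)_+\}.$$

Thus $r_0=1-r_2+q$ and $n_*\asymp d^{r_*}$. Assumption 2 holds for small $\nu$, since $\lambda_2=\lambda_{\min}\le\sigma^2$ and $q<1-r_2$.

**The side condition.** The first term of (3) has exponent

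$$1-r_2+(2s-2)q=r_*-(s-\tfrac32)(1-r_2-q)<r_* .$$

For the second term, note that always $d_\varepsilon\le\bar d\varkappa\le Cd$. There are three cases.

- If $r_2>2r_1$, then $m(\theta)\to1$, so $d_\varepsilon\le\bar d$. Both terms have exponent at most $1-r_2<r_*$.
- If $r_2\le r_1$, the exponent is at most $1+(s-1)/2<r_*$.
- If $r_1\le r_2\le2r_1$, it is at most $1+(s-1)q=r_*-(s-\frac32+r_1-sr_2)$. This is below $r_*$ exactly outside $\mathcal C$.

Theorem 2(a) now gives (i) and (iv). Theorems 1(d) and 2(c) give (iii). Theorem 2(b) gives (ii) when $r_*>1$.

**The case $r_*\le1$ of (ii).** Outside $\mathcal C$, this forces $r_2>2r_1$. In Appendix C.3, the argument for (GF) used $n^{1-\nu}\ge d$ only in its last paragraph. It therefore suffices to show that $\hat F(w^t)-f(m_t)=o(1)$ for $t\le n^{1-\nu}/\bar d$, as long as $|m_t|\le\varepsilon$.

Since $\|u-\theta\|_\Sigma\to0$ and $\varepsilon\le1/2$, at such times $|\langle\bar v^t,\theta\rangle|\le2/3$. This implies

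$$\frac{\|w^t\|^2}{1+\kappa}\le\|w^t\|_\Sigma^2\le\frac{2\|w^t\|^2}{1+\kappa}.$$

Conservation of $\|w\|$ then gives $\|w^t\|_\Sigma^2\in[\frac12,2]$, so $\bar v^t\in\mathcal V_{2R_t}$. While $\delta(2R_t)\le1/4$, (4) and Cauchy–Schwarz give

$$R_t\le C\sqrt{t\,(\hat F(w^t)-\hat F(w^0))}\le C\sqrt t .$$

Hence $\delta(2R_t)\prec n^{-1/2}+n^{-\nu/2}$. By continuity this persists, and Lemma 5 gives the claim.

**Comparison of the flows.** We have $r_{\rm pre}-r_*=1-r_0$, which is positive when $r_2>r_1$. Also $r_0>2q$ gives $r_{\rm pre}>1+(s-1)q$. This proves the assertion following the corollary. ∎
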